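\documentclass[aps,amsmath,amssymb,pre]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Capa}{\operatorname{Cap}}

\begin{document}

\title{Near optimal configurations in the Euclidean assignment problem:\\
the cubic law for quadratic cost in dimension four and above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the energy of a matching grows with its distance from the ground
state when $n$ red and $n$ blue uniform points on a flat $d$-dimensional torus
of volume $n$ are matched at quadratic cost. For every $d\geq4$ we prove that
the cheapest way to change a fraction $\delta$ of the edges costs
$\delta^{3+o(1)}$ per point, in probability, as $n\to\infty$ and then
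$\delta\to0$. In the same dimensions the $\varepsilon$-coupled ground state
lies at distance $\varepsilon^{1/2+o(1)}$. These are the exponents predicted by
the cavity method for mean field matching. For $d=3$ we prove only the lower
bound $\delta^{5+o(1)}$. The proof rests on an exact representation of the
ground state by a weighted uniform spanning tree.
\end{abstract}

\maketitle

\section{Introduction}

The optimal cost of a random optimization problem says little about the shape
of its energy landscape. A more informative quantity is the least energy
$\Delta E$ needed to move a fraction $\delta$ of the $n$ variables away from
the ground state. Aldous \cite{aldous} showed that in the mean field assignment
problem this energy is extensive for each $\delta>0$, a property called
{\em asymptotic essential uniqueness}. Aldous and Percus \cite{AP} then
proposed that $\Delta E/n\sim\delta^\alpha$, with an exponent $\alpha$ that
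sorts optimization problems into a few universality classes.

Pagnani, Parisi and Rati\'eville \cite{PPR} approached the same question by
{\em $\varepsilon$-coupling}: each edge of the ground state is penalized by
$\varepsilon$ and the problem is solved again. Their numerical solution of the
coupled cavity equations for mean field matching gives
$\delta\sim\varepsilon^{1/2}$ and $\alpha=3$, in agreement with \cite{AP}. The
claim of universality is that this value is not an artifact of the mean field
approximation. Its support comes from simulations of Euclidean matchings and
tours \cite{AP}. The value $\alpha=2$ has been proved for minimum spanning trees
and for a model solved by dynamic programming \cite{ABL}. We know of no finite
dimensional model for which $\alpha=3$ has been proved.

Here we prove it for the Euclidean assignment problem with quadratic cost on
the torus, in every dimension $d\geq4$. This is the two-colour problem. We do
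not treat the one-colour problem with linear cost considered in \cite{AP}, and
we obtain the exponent but not an amplitude.

Two recent observations are our starting point. Caracciolo, Sicuro and
Sportiello \cite{CSS} showed that the optimal assignments of $n-1$ points into
$n$ points, with each of the $n$ left out in turn, form a spanning tree. They
conjectured that in the plane it behaves like a uniform spanning tree. Xu
\cite{Xu} showed that the volumes of the associated cells have a Dirichlet law.
We add that, given the cells, the tree is exactly a weighted uniform spanning
tree. An excitation follows its branches for free and pays to jump between
them. To control the branches we adapt arguments of Hutchcroft \cite{H} to a
degenerate and correlated random network. Matchings with the optimal exponent
are then obtained simply by translating all the red points.

Sec.~\ref{sec:model} contains the model, the results and the tree
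representation. In Sec.~\ref{sec:net} we study the random network and in
Sec.~\ref{sec:tree} its spanning tree. The cubic law is proved in
Sec.~\ref{sec:cubic}. Sec.~\ref{sec:concl} discusses low dimensions.

\section{The Euclidean assignment problem}
\label{sec:model}

\subsection{The model}

Let $d\geq3$ and $L^d=n$. We draw $n$ red and $n$ blue points independently and
uniformly in the torus $(\R/L\mathbb Z)^d$, and write $\xi(x,y)$ for the
shortest vector from $x$ to $y$. A {\em matching} $M$ is a bijection from red to
blue points, and its energy is
\begin{equation}
E(M)=\frac12\sum_{(x,y)\in M}|\xi(x,y)|^2 .
\end{equation}
The ground state $M^*$ is almost surely unique. Its energy $V$ satisfies
$\E V\leq Cn$, where $C$ depends only on $d$ (see \cite{GT} for the cube, whose
distances dominate those of the torus). We set $\Delta E(M)=E(M)-V$, and we call
$D(M)$ the number of edges of $M$ that are not in $M^*$. The quantity of
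interest is
\begin{equation}
\mathcal E_n(\delta)=\frac1n\min\{\Delta E(M):D(M)\geq\delta n\}.
\end{equation}

\subsection{The results}

The $\varepsilon$-ground state $M_\varepsilon$ is the optimal matching after
$\varepsilon$ has been added to the cost of each edge of $M^*$. Equivalently,
it maximizes $\varepsilon D-\Delta E$. We also define $M^t$, the optimal
matching after all red points have been translated by $t$ along the first
axis. Both are evaluated with the original costs.

An event depending on $n$ and on one further parameter holds {\em with high
probability} if the $\liminf_{n\to\infty}$ of its probability tends to $1$ in
the indicated limit of that parameter.

\begin{theorem}\label{thm}
Let $\kappa>0$. If $d\geq4$, then with high probability
\begin{align}
&\delta^{3+\kappa}\leq\mathcal E_n(\delta)\leq\delta^{3-\kappa}
 &&(\delta\to0),\label{res1}\\
&\varepsilon^{\frac12+\kappa}\leq\frac{D(M_\varepsilon)}n\leq\varepsilon^{\frac12-\kappa},
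\qquad
\varepsilon^{\frac32+\kappa}\leq\frac{\Delta E(M_\varepsilon)}n\leq\varepsilon^{\frac32-\kappa}
 &&(\varepsilon\to0^+),\label{res2}\\
&t^{\frac23+\kappa}\leq\frac{D(M^t)}n\leq t^{\frac23-\kappa}
 &&(t\to0^+).\label{res3}
\end{align}
If $d=3$, then $\mathcal E_n(\delta)\geq\delta^{5+\kappa}$ with high
probability as $\delta\to0$.
\end{theorem}

\subsection{The spanning tree representation}

Give the blue points $y_1,\dots,y_n$ weights $v_1,\dots,v_n$, and extend points
and weights periodically to $\R^d$. Define the convex function $\psi$ and the
{\em slack} $\sigma\geq0$ by
\begin{equation}
\psi(x)=\max_y\left\{x\cdot y-\tfrac12|y|^2+v_y\right\},\qquad
\sigma(x,y)=\psi(x)-x\cdot y+\tfrac12|y|^2-v_y .
\end{equation}
Then
\begin{equation}\label{split}
\tfrac12|x-y|^2=\left[\tfrac12|x|^2-\psi(x)\right]+v_y+\sigma(x,y),
\end{equation}
and the bracket is periodic. On the torus, $\sigma(x,y_j)$ refers to the copy
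of $y_j$ nearest to $x$.

The {\em cells} $\Omega_y=\{x:\sigma(x,y)=0\}$ are convex polytopes that tile
$\R^d$. Let $A_j$ be the volume of the cell of $y_j$. Each facet $F_e$, taken
modulo the periods, separates the cells of two points $y,y'$ and is orthogonal
to $y'-y$. We regard it as an edge $e$ of a network on $\{1,\dots,n\}$, with
conductance
\begin{equation}
c_e=|F_e|/|y-y'| .
\end{equation}

We use two standard facts of semidiscrete transport \cite{semi}. First, with
$v_n=0$, the map $v\mapsto A$ is a locally Lipschitz bijection from the weights
for which all $A_j>0$ onto the open simplex $\{A_j>0,\ \sum_jA_j=n\}$. Second,
its derivative is the Laplacian of the network, since raising $v_y$ by $h$
moves $F_e$ by $h/|y-y'|$. By the matrix-tree theorem its Jacobian is
$\sum_T\prod_{e\in T}c_e$, a sum over spanning trees.

\begin{proposition}\label{rep}
Draw the blue points and, independently, a uniform point $A$ of the simplex.
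Form the corresponding network. Draw a spanning tree $T$ with probability
proportional to $\prod_{e\in T}c_e$. Independently draw a uniform point
$x_e\in F_e$ for every edge $e$, and a uniform point $x_*$ of the torus. Then
the points $x_e$, $e\in T$, listed in random order and followed by $x_*$, are
independent, uniform, and independent of the blue points.
\end{proposition}

\begin{pf}
Condition on the blue points. The Jacobian cancels the normalization of the law
of $T$. Hence the joint law of $v$, of the ordered edges of $T$, and of their
points is
\begin{equation}\label{joint}
n^{-(n-1)}\,dv\prod_{e\in T}\frac{dS(x_e)}{|y-y'|},
\end{equation}
where $dS$ is surface measure. Fix the ordered tree. The differences
$v_y-v_{y'}$ along its edges are coordinates for $v$ with Jacobian $1$. The
coordinate of $x_e$ normal to $F_e$ is $(v_y-v_{y'})/|y-y'|$ plus a constant.
So the image of (\ref{joint}) is $n^{-(n-1)}$ times Lebesgue measure on a set of
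red configurations.

These sets overlap only in null sets. Indeed, orient $T$ towards any vertex $r$
and match each other $y_j$ with the point on the edge leaving $j$. All slacks
vanish, so by (\ref{split}) this is the optimal matching of the $n-1$ red points
to the blue points other than $y_r$. Its energy is $-v_r$ plus a constant
independent of $r$. Thus the red points determine $v$, and therefore the facets
on which they lie. Their density is consequently at most $n^{-(n-1)}$, on a
space of volume $n^{n-1}$, and equality must hold.
\end{pf}

From now on the instance is built in this way. The {\em root} is the vertex
whose cell contains $x_*$, and $T$ is oriented towards it. Let $x_j$ be the
point on the parent edge of $j$, with $x_j=x_*$ at the root. By (\ref{split}),
$M^*$ matches $x_j$ with $y_j$. Any matching sends $x_j$ to $y_{\pi j}$ for a
permutation $\pi$, and
\begin{equation}\label{excess}
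\Delta E=\sum_j\sigma(x_j,y_{\pi j}),\qquad D=\#\{j:\pi j\neq j\}.
\end{equation}
A step $j\to\pi j\neq j$ is a {\em tree step} if $\pi j$ is the parent of $j$,
and a {\em jump} otherwise. Tree steps cost nothing.

An edge $e$ is {\em $s$-cheap} if $\sigma(x_e,y'')\leq s$ for some blue point
$y''$ other than its two ends. A vertex is $s$-cheap if its parent edge is.
Apart from the root, only an $s$-cheap vertex can make a jump of slack at most
$s$.

\section{The random network}
\label{sec:net}

Fix a small $\kappa>0$, let $N$ be a large real number and put $K=N^\kappa$.
All estimates are meant for $N\geq N_0(d,\kappa)$ and $n\geq n_0(N)$. We write
$F\lesssim F'$ for $F\leq K^CF'$, where $C$ depends only on $d$. This absorbs
constants and powers of $\log N$. A quantity is {\em negligible} if it is
smaller than every power of $1/N$.

\subsection{The cells}

Divide the torus into equal cubes of side between $N^{50}$ and $2N^{50}$. We
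view a cube $Q$ as a subset of $\R^d$, write $Q^+$ for the concentric cube of
triple side, and identify vertices with their blue points. A vertex is
{\em thin} if $A_j<K^{-d-2}$ and {\em fat} otherwise. Joining thin vertices of
$Q^+$ at distance at most $K$ defines the {\em thin clusters}. We call $Q$
{\em good} if:
\begin{itemize}
\item[(G1)] for each blue $y\in Q^+$, the cell $\Omega_y$ has diameter at most
$K$, and $\sigma(x,y')>K$ whenever $x\in\Omega_y$ and $|y'-y|>K$;
\item[(G2)] each unit ball within distance $K$ of $Q^+$ contains at most $K$
blue points;
\item[(G3)] each thin cluster has at most $K$ vertices.
\end{itemize}
Edges at vertices of $Q^+$ then have length at most $K$, and degrees are
$\lesssim1$.

\begin{lemma}\label{good}
The probability that a given cube is not good is negligible.
\end{lemma}

The proof of (G1) follows the large scale regularity scheme of Goldman, Otto
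and Huesmann \cite{GHO}. A crude version suffices, and we give it in full.

\begin{pf}
(G2) is a binomial tail bound. Given (G2), a vertex has at most $CK^{d+1}$
others within distance $K$, so it belongs to at most $(CK^{d+1})^m$ connected
sets of size $m$. Any $m<n$ of the $A_j$ have joint density at most $1$,
independently of the blue points. Taking $m=\lceil K\rceil$ gives (G3).

For (G1), note that $\nabla\psi$ sends Lebesgue measure to
$\nu=\sum_yA_y\delta_y$, and so does $\nabla\psi(\cdot-b)$ for every $b$. With
balls $B_R$ centred at the origin, put
\begin{align}
e(R)&=\inf_b R^{-d-2}\int_{B_R}|\nabla\psi(x-b)-x|^2dx,\\
\mathcal D(R)&=R^{-d-1}\sup\left\{\int f\,(d\nu-dx):
 \operatorname{Lip}f\leq1,\ \operatorname{supp}f\subset B_R\right\}.
\end{align}
We claim that there is $C_0=C_0(d)$ such that, for every small $\theta$ and
suitable $\eta,C_\theta>0$,
\begin{equation}\label{step}
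e(R)+\mathcal D(R)<\eta\quad\Longrightarrow\quad
e(\theta R)\leq C_0\,e(R)+C_\theta\mathcal D(R).
\end{equation}

{\em A pointwise bound.} Rescale to $R=1$ and take $b$ nearly optimal. Write
$\Phi(x)=\nabla\psi(x-b)=x+\nabla u(x)$ and $I=\int_{B_1}|\nabla u|^2<\eta$.
Then
\begin{equation}\label{sup}
|\nabla u|\leq CI^{1/(d+2)}\ \text{ on }B_{3/4},\qquad
\Phi^{-1}(B_{1/2})\subset B_{3/4}.
\end{equation}
Indeed, suppose $|\nabla u(x_0)|=m$. Monotonicity of $\Phi$ forces
$|\nabla u|\geq cm$ on a ball of radius $c\min(m,1)$ placed next to $x_0$ in the
direction of $\nabla u(x_0)$. This gives the first bound. The second follows
from it by monotonicity along rays from the origin.

{\em Harmonic approximation.} For $\zeta\in C_c^\infty(B_{1/2})$ we have
$\int[\zeta\circ\Phi-\zeta]\,dx=\int\zeta\,(d\nu-dx)$. By Taylor's formula and
(\ref{sup}),
\[
\left|\int\nabla\zeta\cdot\nabla u\right|\leq
\|\nabla^2\zeta\|_\infty I+\|\nabla\zeta\|_\infty\mathcal D .
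\]
Let $u_\tau$ be the mollification of $u$ at scale $\tau=\theta^{(d+4)/2}$. On
$B_{1/4}$ we get $|\Delta u_\tau|\leq C_\theta(I+\mathcal D)$, and also
$\int|u-u_\tau|^2\leq\tau^2I$. Let $h$ be harmonic in $B_{1/4}$ with the
boundary values of $u_\tau$. Then $\int|\nabla h|^2\leq I$ and
$|u_\tau-h|\leq C_\theta(I+\mathcal D)$. Let $h_1$ be the affine Taylor
polynomial of $h$ at $0$. Its gradient $b'$ has norm at most $C\sqrt I$, and
for small $\eta$
\begin{equation}\label{L2}
\int_{B_{5\theta}}|u-h_1|^2\leq C\theta^{d+4}I+C_\theta\mathcal D .
\end{equation}

{\em A Caccioppoli inequality.} Put $w(x)=(u-h_1)(x-b')$, so that
$\tilde\Phi(x)=\Phi(x-b')=x+\nabla w(x)$. By (\ref{sup}) and (\ref{L2}), both
$|w|$ and $|\nabla w|$ are at most $\theta^{d+4}$ on $B_{4\theta}$ if $\eta$ is
small. Convexity of $|x|^2/2+w$ gives
$w\circ\tilde\Phi-w\geq|\nabla w|^2/2$. Take a cutoff $\zeta$ equal to $1$ on
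$B_{2\theta}$ and supported in $B_{3\theta}$, and let $f=\zeta^2w$ and
$\tilde\zeta=\zeta\circ\tilde\Phi$. Then $f\circ\tilde\Phi-f$ vanishes outside
$B_{4\theta}$, has integral at most $C_\theta\mathcal D$, and is at least
\[
\tfrac12\tilde\zeta^2|\nabla w|^2
-C|w|\left(\theta^{-1}\tilde\zeta|\nabla w|+\theta^{-2}|\nabla w|^2\right).
\]
Young's inequality and (\ref{L2}) give
$\int_{B_\theta}|\nabla w|^2\leq C\theta^{d+2}I+C_\theta\mathcal D$. This proves
(\ref{step}).

{\em Iteration.} Fix $\theta$ with $C_0\theta^{1/4}\leq1/2$. The $A_j$ are
independent exponential variables, normalized to have sum $n$. By Bernstein's
inequality, for $R\leq L$ the $\nu$-mass of a cube of side of order $\sqrt R$ is
within a factor $1\pm R^{-1/4}$ of its volume, except with probability
$Ce^{-cR}$. So, outside a negligible event, $\mathcal D(R)\leq CR^{-1/4}$ at all
scales $R=\theta^iL\geq\theta K$. The same estimate gives $e(L)\leq CL^{-1/4}$:
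$\nabla\psi$ is the optimal transport on the torus, and all but a fraction
$L^{-1/4}$ of the mass can be transported inside the small cubes. Iterating
(\ref{step}) yields $e(R)\leq CR^{-1/4}$ at a scale $R\in[\theta K,K]$.

After translating $x$, (\ref{sup}) now says that $|\nabla\psi(x)-x|=o(R)$ on
$B_{3R/4}$, and that the cell of any $y$ with $|y|\leq\sqrt d$ lies in a ball
$B_{o(R)}$. Let $x$ be in that cell, let $|y'-y|>K$, and let $x'$ be at distance
$R/2$ from $x$ in the direction of $y'-y$. By convexity,
\[
\sigma(x,y')\geq\sigma(x,y')-\sigma(x',y')
\geq(x'-x)\cdot\big(y'-\nabla\psi(x')\big)\geq R^2/5>K,
\]
where $\nabla\psi(x')$ is any subgradient. A union bound, with the origin placed
at each integer point of $Q^+$, proves (G1).
\end{pf}

\subsection{The Green function}

Let $Q$ be good. The random walk on the network chooses edges in proportion to
their conductances. Its position is a martingale, because
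$\sum_ec_e(y'-y)$ is the integral of the outer normal over
$\partial\Omega_y$, which vanishes.

Let $G(i,j)$ be the symmetric Green function of the walk killed on leaving
$Q^+$. Thus $G(i,j)c_e$ is the mean number of steps out of $j$ along $e$ for
the walk started at $i$, and $G(i,j)\leq G(j,j)$. Let $\Capa(S)$ be the effective
conductance from $S$ to the complement of $Q^+$. Write $p_j$ for the surface
area of the cell of $j$, and set
\begin{equation}
g=\min(G,1),\qquad q_j=\sum_{e\ni j}c_e|y'-y_j|^2,\qquad
\omega_j=1+A_j^{-(d-1)/d}.
\end{equation}
By (G1), $q_j\leq Kp_j\lesssim1$.

\begin{lemma}\label{green}
For vertices $i,j$ of $Q^+$:
\begin{itemize}
\item[(a)] $\#\{k:g(i,k)\geq r\}\lesssim r^{-d/(d-2)}$ for all $r>0$;
\item[(b)] $G(i,j)\lesssim g(i,j)$ if $i$ is fat or if $|y_i-y_j|>K^2$;
\item[(c)] $G(j,j)\lesssim\omega_j$ and $q_jG(i,j)\lesssim g(i,j)$;
\item[(d)] if $j$ is in $Q$, the walk from $i$ hits $j$ with probability
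$\lesssim g(i,j)$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $i$ be fat, $f=\min(G(i,\cdot),r)$ and $\beta=2d/(d-2)$. The Dirichlet
energy of $f$ is at most $r$. Apply the $L^1$ Sobolev inequality in $\R^d$ to
the function equal to $f_j^{2(d-1)/(d-2)}$ on the cell of $j$. With
Cauchy--Schwarz this gives
\[
\Big(\sum_jA_jf_j^\beta\Big)^{(d-1)/d}\leq
C\,r^{1/2}\Big(\sum_jq_jf_j^\beta\Big)^{1/2}.
\]
By the maximum principle, $f$ is bounded on each thin cluster by its largest
value at a fat neighbour. Hence $\sum f_j^\beta\lesssim\sum A_jf_j^\beta$, and
so $(\sum f_j^\beta)^{2/\beta}\lesssim r$. This proves (a) with $G$ in place of
$g$, and in particular $G(i,\cdot)\lesssim1$.

If $i$ is thin and $k$ is outside its cluster, then $G(i,k)$ is at most the
largest $G(i',k)$ over the fat neighbours $i'$ of that cluster. This proves (a)
and (b) in general.

Next let $j$ be thin. A bounded union of cells containing the convex cell of $j$
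has boundary area at least $p_j$. So each subset of the cluster of $j$ that
contains $j$ has a boundary facet of area $\gtrsim p_j$. It follows that $j$ is
joined to a fat vertex, or to the complement of $Q^+$, by at most $K$ edges of
conductance $\gtrsim p_j$. Since $G(j,j)$ is an effective resistance,
$G(j,j)\lesssim1/p_j$. This also holds for fat $j$. It implies (c), by the
isoperimetric inequality and $q_j\leq Kp_j\lesssim1$.

Finally, for $j$ in $Q$ the test function $(1-|y-y_j|)_+$ gives
$1/G(j,j)=\Capa(\{j\})\lesssim1$. The hitting probability is $G(i,j)/G(j,j)$,
so (d) follows.
\end{pf}

The number of vertices in $Q^+$ is bounded by a power of $N$. Hence (a) gives
\begin{equation}\label{sums}
\sum_{k\in S}g(i,k)\lesssim|S|^{2/d}\quad\text{for every set }S,\qquad
\sum_kg(i,k)^2\lesssim1\quad\text{if }d\geq4 .
\end{equation}
The second bound is where dimension four enters. From now on
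\begin{equation}
a=1\ \text{ if }d\geq4,\qquad a=1/2\ \text{ if }d=3 .
\end{equation}

\section{The spanning tree}
\label{sec:tree}

For each cube $Q$, identify all vertices outside $Q$ to a single vertex
$\partial$. Let $T_Q$ be the weighted uniform spanning tree of this network,
oriented towards $\partial$. We use the following standard facts \cite{LP}.
\begin{itemize}
\item {\em Wilson's algorithm.} The path $\Gamma(i)$ from $i$ to $\partial$ is
the loop erasure of a random walk. Given $\Gamma(i)$, the rest of $T_Q$ is the
weighted uniform spanning tree of the network with $\Gamma(i)$ merged into
$\partial$.
\item {\em The Aldous--Broder algorithm.} The edges by which a walk from
$\partial$ first enters each vertex have the law of the parent edges of $T_Q$.
\item {\em Domination.} One can couple the trees so that $T_Q\subset T$.
\end{itemize}
We fix such a coupling for all cubes, independently of the points $x_e$ given
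the network. In Secs.~\ref{sec:one} and \ref{sec:two}, parents, directed paths
and cheap vertices refer to $T_Q$, and paths do not include $\partial$. Stopping
a walk earlier only decreases its Green function, so the upper bounds of
Lemma~\ref{green} apply to all the walks below.

\subsection{A single path}
\label{sec:one}

The conditioning on the loop erasure in Lemma~\ref{paths} and the use of
excursions in Lemma~\ref{AB} are taken from \cite{H}.

\begin{lemma}\label{paths}
Condition on a network in which $Q$ is good. Outside an event of negligible
probability, every directed path $\gamma$ of $T_Q$ with $\ell$ vertices
satisfies
\begin{equation}\label{regular}
\Capa(\gamma)\gtrsim\ell^{\,a}\ \text{ if }\ell\geq K^2,\qquad
\operatorname{diam}\gamma\lesssim\sqrt\ell\ \text{ if }d\geq4 .
\end{equation}
\end{lemma}

\begin{pf}
By a union bound we may fix $\ell$ and take for $\gamma$ the first $\ell$
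vertices of a given $\Gamma(i)$.

From any starting point, the mean number of vertices of a set $S\subset Q$
visited by the walk is $\lesssim|S|^{2/d}$, by Lemma~\ref{green}(d) and
(\ref{sums}). By the strong Markov property this number has an exponential
tail on the same scale. So it is $\lesssim|S|^{2/d}$ outside a negligible
event. Apply this to $S=\{k\in Q:g(j,k)\geq r\}$, for all $j$ and all dyadic
$r\in[1/(2\ell),1]$. Since $\gamma$ lies in the trace of the walk,
\[
\sum_{k\in\gamma}g(j,k)\lesssim
1+\sum_r r\min\big(\ell,r^{-2/(d-2)}\big)\lesssim\ell^{1-a}
\quad\text{for all }j .
\]
Let $S'$ be the set of fat vertices of $\gamma$. If $\ell\geq K^2$, then
$|S'|\gtrsim\ell$ by (G3). The first claim now follows from
Lemma~\ref{green}(b) and
$\Capa(S')\geq|S'|/\max_{j\in S'}\sum_{k\in S'}G(j,k)$.

For the second claim put $c_k=\sum_{e\ni k}c_e$. Each visit to $k$ adds
$q_k/c_k$ to the predictable quadratic variation of the position. Condition on
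$\Gamma(i)=(\gamma_0,\gamma_1,\dots)$. The walk is recovered by inserting at each
$\gamma_m$ an independent loop that avoids $\partial$ and
$\gamma_0,\dots,\gamma_{m-1}$, drawn in proportion to its random walk weight
\cite{LL}. Let $G'$ be the Green function with these vertices forbidden. The
mean number of visits of the loop to $k$ is
\[
c_k\,G'(\gamma_m,k)\,\frac{G'(k,\gamma_m)}{G'(\gamma_m,\gamma_m)}
\leq c_k\,G(\gamma_m,k)\,\PP_k(\text{hit }\gamma_m).
\]
By Lemma~\ref{green}(c,d) and (\ref{sums}), the mean quadratic variation of the
loop is $\lesssim\sum_kg(\gamma_m,k)^2\lesssim1$. So with conditional
probability at least $1/2$, the walk has visited all of $\gamma$ before its
quadratic variation exceeds $K^C\ell$.

Hence the probability that $\gamma$ reaches distance $R$ from $i$ is at most
twice the probability that the martingale does so with quadratic variation at
most $K^C\ell$. Its steps are bounded by $K$. Freedman's inequality
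\cite{Freedman} bounds the latter probability by
$2d\exp[-cR^2/(K^C\ell+KR)]$, which is negligible for $R=K^{C+2}\sqrt\ell$.
\end{pf}

We call $Q$ {\em regular} if it is good and (\ref{regular}) holds for all its
directed paths.

\begin{lemma}\label{AB}
Condition on a network in which $Q$ is good. Let $U=\{\partial\}$, or condition
also on a path $\Gamma(k)$ and let $U=\Gamma(k)\cup\{\partial\}$. Let
$j\notin U$, let $e$ be an edge at $j$, and let $\lambda>0$. The probability
that $e$ is the parent edge of $j$ and that $j$ ends a directed path of capacity
at least $\lambda$ is at most $Kc_e/\lambda$ plus a negligible term.
\end{lemma}

\begin{pf}
Merge $U$ into one vertex. Let random walk excursions from $U$ arrive at the
times of a Poisson process whose rate is the total conductance at $U$. They
cross a directed edge $e$ at mean rate $c_e$. They hit a set $S$ disjoint from
$U$ at a rate equal to the effective conductance between $S$ and $U$, which is
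at least $\Capa(S)$.

Build the tree from these excursions by the Aldous--Broder algorithm. Let $W$
be the set visited by time $u=K/\lambda$, and let $T'$ be the tree built from
the later excursions only. Then $T'$ is independent of $W$, and the two trees
give the same parent to each vertex outside $W$.

The event that $j\in W$ and has parent edge $e$ has probability at most $uc_e$.
The parent of a vertex of $W$ is in $W$ or in $U$. So if $j\notin W$, a directed
path ending at $j$ avoids $W$ and is also a path of $T'$. The number of directed
paths in $T'$ is bounded by a power of $N$, and each one of capacity at least
$\lambda$ avoids $W$ with probability at most $e^{-K}$.
\end{pf}

\subsection{Cheap vertices on one path and on two}
\label{sec:two}

Let $H_\ell$ be the set of vertices of regular cubes that end a directed path
with at least $\ell$ vertices. Let $X_{\ell,s}$ be the number of $s$-cheap
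vertices in $H_\ell$.

Let $X_s^{(2)}$ be the number of $s$-cheap vertices $j$ with the following
property for some $\ell\in[1,N^2]$. We have $j\in H_\ell$, and the cube of $j$
contains a directed path with at most $2\ell$ vertices that avoids $j$, starts
at a vertex $k$ within distance $K$ of $j$, and ends at an $s$-cheap vertex
$j'$.

\begin{proposition}\label{counts}
For $1\leq\ell\leq N^{30}$ and $N^{-2}\leq s\leq1$,
\begin{equation}
\E|H_\ell|\lesssim n\ell^{-a},\qquad
\E X_{\ell,s}\lesssim ns\ell^{-a},\qquad
\E X^{(2)}_s\lesssim ns^2\ \text{ if }d\geq4 .
\end{equation}
\end{proposition}

\begin{pf}
Define
\[
\Theta_j=\sum_{y'}\frac1{|y'-y_j|}
+\sum_{y'\neq y''}\frac1{|(y'-y_j)\wedge(y''-y_j)|},
\]
where $y',y''$ range over the other blue points within distance $K$ of $y_j$.
On the facet between $y_j$ and $y'$, the slack $\sigma(\cdot,y'')$ is affine.
Its slope $h$ is the distance from $y''$ to the line through $y_j$ and $y'$. So
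the slack lies in $[0,s]$ only in a slab of width $s/h$. In a good cube, (G1)
therefore gives, conditionally on the network,
\begin{equation}\label{bj}
\sum_{e\ni j}c_e\lesssim\Theta_j,\qquad
b_j:=\sum_{e\ni j}c_e\,\PP(e\text{ is $s$-cheap})\lesssim s\Theta_j .
\end{equation}

The function $|z|^{-m}$ is locally integrable in $\R^{d-1}$ for $m<d-1$. Hence
$\E\Theta_j\lesssim1$, and $\E\Theta_j^2\lesssim1$ if $d\geq4$. The latter bound
remains true with an extra factor equal to the number of blue points within
distance $10K^3$ of $y_j$. The $\omega_j$ are independent of the blue points,
and $\E\,\omega_j\omega_{j'}\leq C$ for $j\neq j'$ by the density bound on $A$.

Below we condition on the network and then average with these moment bounds.
Negligible terms may be dropped, since their number in each cube is bounded by
a power of $N$.

{\em One path.} For $\ell\geq K^2$, the first two claims follow from
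(\ref{regular}), Lemma~\ref{AB} and (\ref{bj}). For $\ell<K^2$ the first is
trivial. For the second, Wilson's algorithm shows that $j$ is $s$-cheap with
probability at most $G(j,j)b_j\lesssim s\omega_j\Theta_j$.

{\em Two nearby vertices.} Let $d\geq4$ and consider pairs $j\neq j'$ at
distance at most $10K^3$. Run Wilson's algorithm from $j'$, and then from $j$
if $j\notin\Gamma(j')$. In each of the two cases the walks must cross the parent
edge of $j'$ and later that of $j$. These edges are distinct, so their points
$x_e$ are independent. Hence both vertices are $s$-cheap with probability at
most
\[
2G(j,j)G(j',j')\,b_jb_{j'}\lesssim s^2\omega_j\omega_{j'}\Theta_j\Theta_{j'} .
\]
These pairs contribute $\lesssim ns^2$ to $\E X_s^{(2)}$.

{\em Two distant vertices.} For the remaining pairs, round $\ell$ down to a
power of $2$. The path from $k$ to $j'$ has at most $4\ell$ vertices, so
$\ell\geq K^2$. Regularity gives $|y_k-y_{j'}|\leq K^C\sqrt\ell$, and a path of
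capacity $\gtrsim\ell$ ending at $j$.

The path $\Gamma(k)$ leaves $j'$ by an $s$-cheap edge with probability at most
$G(k,j')b_{j'}$. If $j\notin\Gamma(k)$, Lemma~\ref{AB} supplies a further factor
$\lesssim b_j/\ell$. If $j\in\Gamma(k)$, then $j$ comes after $j'$. The walk must
then go from a neighbour $j''$ of $j'$ to an $s$-cheap edge at $j$, which
supplies a factor at most $\sum_{j''}G(j'',j)b_j$. By Lemma~\ref{green}(b), the
total probability for the pair is
$\lesssim s^2\Theta_j\Theta_{j'}\mathcal R(j,j')$, where
\[
\mathcal R(j,j')=\sum_{k:\,|y_k-y_j|\leq K}g(k,j')
\Big[\frac{{\bf 1}\{|y_k-y_{j'}|\leq K^C\sqrt\ell\}}{\ell}
+\sum_{j''\sim j'}g(j'',j)\Big].
\]
By (G2), (\ref{sums}) and Cauchy--Schwarz, all row and column sums of
$\mathcal R$ are $\lesssim1$. Thus
$\sum\Theta_j\Theta_{j'}\mathcal R(j,j')\lesssim\sum\Theta_j^2$. Summing over the
$O(\log N)$ values of $\ell$ completes the proof.
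\end{pf}

\subsection{Back to the torus}

Let $Z_0$ consist of the vertices that lie in a cube that is not regular, or
within distance $K$ of a face of their cube. The {\em exceptional set} $Z$
consists of $Z_0$, the root, and the vertices whose parent edges in $T$ and in
$T_Q$ differ.

\begin{lemma}\label{exc}
$\E|Z|\leq nN^{-10}$.
\end{lemma}

\begin{pf}
Lemmas~\ref{good} and \ref{paths} give $\E|Z_0|\lesssim nN^{-50}$. Call an edge
{\em extra} for $Q$ if it has an end in $Q$ and belongs to $T\setminus T_Q$.
The trees $T_Q$ have $n$ edges in total, and $T$ has $n-1$. An edge of $T$ that
joins two cubes is the parent edge of a vertex of $Z_0$. So the number of extra
edges, summed over the cubes, is at most $|Z_0|$.

Suppose that the descendants of $j$ in $T_Q$, including $j$, contain neither the
root nor an end of an extra edge. They are then attached to the rest of $T$ only
by the parent edge of $j$ in $T_Q$, which is therefore also its parent edge in
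$T$. Hence $Z\setminus Z_0$ is covered by at most $2|Z_0|+1$ paths $\Gamma(i)$
in regular cubes. All but the first $\ell$ vertices of such a path lie in
$H_\ell$. Therefore $|Z|\leq|Z_0|+(2|Z_0|+1)\ell+|H_\ell|$. Take $\ell=N^{30}$ and
apply Proposition~\ref{counts}.
\end{pf}

\section{The cubic law}
\label{sec:cubic}

Given a matching, take the nontrivial cycles of its permutation $\pi$, delete
the vertices of $Z$, and cut at every jump. We call the remaining pieces
{\em runs}. They are disjoint, and each is a directed path of $T_Q$ in a regular
cube. At most $|Z|$ runs are followed by a vertex of $Z$. Every other run ends
with a jump to the first vertex of a run.

\subsection{The lower bound on the energy}

\begin{proposition}\label{lower}
Let $d\geq3$. With high probability as $N\to\infty$, every matching satisfies
\begin{equation}\label{low}
D\leq2N^2\Delta E+K^CnN^{-a}.
\end{equation}
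\end{proposition}

\begin{pf}
Runs with at least $2N$ vertices have at least half of them in $H_N$. Shorter
runs followed by a vertex of $Z$ contain at most $2N|Z|$ vertices in all.

Sort the other runs by their number of vertices into dyadic ranges
$[\ell,2\ell)$, with $\ell\leq2N$. If the final jump has slack
$\sigma>\ell/N^2$, the run has fewer than $2N^2\sigma$ vertices. Otherwise its
last vertex is counted in $X_{\ell,\ell/N^2}$. By (\ref{excess}),
\[
D-2N^2\Delta E\leq(2N+1)|Z|+2|H_N|+\sum_\ell2\ell\,X_{\ell,\ell/N^2}.
\]
The right side does not depend on the matching. Its mean is $\lesssim nN^{-a}$
by Proposition~\ref{counts} and Lemma~\ref{exc}. Markov's inequality concludes.
\end{pf}

\subsection{Searching for near optimal matchings}

Translating the red points does not change the law of the instance. The new
ground state must therefore carry a net flux relative to the old one, and it
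does so at a known cost. We show that this flux requires many changed edges.

\begin{proposition}\label{upper}
Let $d\geq4$ and $t=N^{-3/2}$. With high probability as $N\to\infty$,
\begin{equation}\label{up}
\Delta E(M^t)\leq nN^{-3},\qquad D(M^t)\gtrsim n/N .
\end{equation}
\end{proposition}

\begin{pf}
{\em Cost and flux.} Let $V(h)$ be the ground state energy after the red points
have been translated by $h$ along the first axis. Let $P(h)$ be the sum of the
first coordinates of the vectors $\xi$ in that ground state. The law of $V(h)$
does not depend on $h$. As a function of all the points, $V$ satisfies
$|\nabla V|^2=4V$ almost everywhere. The Poincar\'e inequality on the product of
tori gives $\operatorname{Var}V\leq CL^2n=o(n^2)$. So $V(h)-V(0)=o(n)$ in
probability for each fixed $h$.

Keeping the matching while translating the points shows that
\[
V(h+h')\leq V(h)-h'P(h)+nh'^2/2 .
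\]
Taking $h'$ small and of either sign gives $P(h)=o(n)$ in probability. The same
comparison gives
\[
\Delta E(M^t)\leq V(t)-V(0)+tP(t)+nt^2/2=nt^2/2+o(n),
\]
which proves the first claim.

Let $\pi$ be the permutation of $M^t$, and put
$z_j=\xi(x_j,y_{\pi j})-\xi(x_j,y_j)$. Undoing the translation adds $t$ to the
first coordinate of each edge vector of $M^t$. The only exceptions are the
$O(n/L^2)$ edges of length at least $L/2-t$, for each of which the error is at
most $L$. Hence, with probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{flux}
\sum_j(z_j)_1=P(t)+nt-P(0)+o(n)\geq\frac{nt}2,\qquad\sum_j|z_j|^2\leq Cn .
\end{equation}

{\em The number of runs.} Put $s=1/N$. With high probability $|Z|\leq nN^{-9}$
and $X_s^{(2)}\lesssim n/N^2$. Call a run {\em plain} if it has at most $N^2$
vertices and ends with a jump of slack at most $s$ to a vertex outside $Z$. By
(G1) that jump has length at most $K$, so it stays in the same cube. The number
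of runs that are not plain is at most
\[
n/N^2+\Delta E(M^t)/s+|Z|\leq3n/N^2 .
\]

A plain run that is followed by itself is a {\em loop}. Any other plain run is
{\em slow} if the next run is plain and has at most twice as many vertices. The
last vertex of a slow run is counted in $X_s^{(2)}$.

Start from a run that is not a loop and follow its cycle. As long as the runs
are plain and not slow, their sizes more than double. So within
$2\log_2N+2$ steps we meet a run that is slow or not plain. The number $m$ of
runs that are not loops therefore satisfies
\begin{equation}\label{m}
m\lesssim n/N^2 .
\end{equation}

{\em The flux carried by the runs.} The vertices that lie in $Z$ or make a jump
of slack greater than $K$ number at most $nN^{-9}+nt^2/K$. By (\ref{flux}) and
Cauchy--Schwarz, they contribute at most $CntK^{-1/2}\leq nt/4$ to the flux. At
every other vertex, (G1) gives $z_j=y_{\pi j}-y_j$ inside a cube, and
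$|z_j|\leq K$.

A loop thus contributes zero. By (\ref{regular}), any other run with $\ell$
vertices contributes $\lesssim\sqrt\ell$. The sizes of the runs sum to at most
$D(M^t)$, so
\[
nt\lesssim\sqrt{m\,D(M^t)} .
\]
With (\ref{m}) this gives $D(M^t)\gtrsim nt^2N^2=n/N$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm}}

The constant $C$ does not depend on $\kappa$. So in (\ref{low}) and (\ref{up})
the factors $K^C$ may be replaced by $N^\rho$, with $\rho>0$ as small as we
wish.

For the lower bounds on $\mathcal E_n$, define $N$ by $\delta=2N^{-a+\rho}$. Then
(\ref{low}) gives $\mathcal E_n(\delta)\geq\delta/(4N^2)$. This is
$\delta^{1+2/a+O(\rho)}$, and $1+2/a$ equals $3$ for $d\geq4$ and $5$ for $d=3$.

Now let $d\geq4$. Defining $N$ by $\delta=N^{-1-\rho}$, we get
$\mathcal E_n(\delta)\leq N^{-3}$ from (\ref{up}). This proves (\ref{res1}).
Applying both propositions to $M^t$, with $N=t^{-2/3}$, proves (\ref{res3}).

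The matching $M_\varepsilon$ satisfies $\Delta E\leq\varepsilon D$. Taking
$4N^2\varepsilon=1$ in (\ref{low}) gives $D\leq2nN^{-1+\rho}$, and hence both
upper bounds in (\ref{res2}). For the lower bounds define $N$ by
$\varepsilon=2N^{-2+\rho}$ and compare with $M^t$, $t=N^{-3/2}$:
\[
\varepsilon D(M_\varepsilon)\geq\varepsilon D(M^t)-\Delta E(M^t)
\geq\tfrac12\varepsilon nN^{-1-\rho}.
\]
Thus $D(M_\varepsilon)/n\geq\varepsilon^{1/2+O(\rho)}$. The lower bound on
$\Delta E(M_\varepsilon)$ then follows from (\ref{res1}). \hfill$\square$

\section{Conclusions and perspectives}
\label{sec:concl}

For quadratic cost on the torus and $d\geq4$, the Euclidean assignment problem
has the exponents $\alpha=3$ and $1/2$ that were found in mean field in
\cite{AP,PPR}. The proof also suggests where they come from. Branches of the
spanning tree of length $\ell$ cover a fraction of about $1/\ell$ of the points,
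and the cheapest jump out of such a branch costs about $1/\ell$. To change a
fraction $\delta$ of the edges one uses about $\delta^2n$ branches of length
$1/\delta$, and pays about $\delta$ for each.

Below four dimensions the branches should no longer be diffusive, and we can
offer only a heuristic. Let $d_f$ be the fractal dimension of loop-erased random
walk. One branch crossing each box of side $R$ carries a flux $t=R^{1-d}$ per
point and changes a fraction $\delta=R^{d_f-d}$ of the edges. A cost of order
$t^2$ then suggests
\begin{equation}
\alpha=\frac{2(d-1)}{d-d_f},\qquad d=2,3 .
\end{equation}
With $d_f=5/4$ and $d_f\simeq1.62$ \cite{df}, this gives $\alpha=8/3$ and
$\alpha\simeq2.9$. If the conjecture is right, the upper critical dimension of
the assignment problem is $4$, and the deviation from $3$ in three dimensions
would be hard to see in small simulations.

The one-colour matching problem and the traveling salesman problem remain open.
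Our method would require an analogue of Proposition~\ref{rep} for them, and we
do not know one.

\begin{thebibliography}{99}

\bibitem{aldous} D. Aldous, {\em The $\zeta(2)$ limit in the random assignment
problem}, Random Struct. Algorithms {\bf 18}, 381 (2001).

\bibitem{AP} D. Aldous and A. G. Percus, {\em Scaling and universality in
continuous length combinatorial optimization}, Proc. Natl. Acad. Sci. USA
{\bf 100}, 11211 (2003).

\bibitem{PPR} A. Pagnani, G. Parisi and M. Rati\'eville, {\em Near optimal
configurations in mean field disordered systems}, arXiv:cond-mat/0307250.

\bibitem{ABL} D. Aldous, C. Bordenave and M. Lelarge, Ann. Inst. H. Poincar\'e
Probab. Stat. {\bf 44}, 962 (2008); SIAM J. Comput. {\bf 38}, 2382 (2009).

\bibitem{CSS} S. Caracciolo, G. Sicuro and A. Sportiello, {\em Spanning trees in
the Assignment Problem: two theorems and two conjectures}, arXiv:2608.22308.

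\bibitem{Xu} Y. Xu, {\em Random matching between distinct distributions in two
dimensions}, arXiv:2610.40509, Sec.~2.

\bibitem{H} T. Hutchcroft, {\em Interlacements and the wired uniform spanning
forest}, Ann. Probab. {\bf 46}, 1170 (2018); {\em Universality of
high-dimensional spanning forests and sandpiles}, Probab. Theory Relat. Fields
{\bf 176}, 533 (2020).

\bibitem{GT} M. Goldman and D. Trevisan, {\em Convergence of asymptotic costs for
random Euclidean matching problems}, Probab. Math. Phys. {\bf 2}, 341 (2021).

\bibitem{semi} F. Aurenhammer, F. Hoffmann and B. Aronov, Algorithmica {\bf 20},
61 (1998); J. Kitagawa, Q. M\'erigot and B. Thibert, J. Eur. Math. Soc.
{\bf 21}, 2603 (2019).

\bibitem{GHO} M. Goldman and F. Otto, Ann. Sci. \'Ec. Norm. Sup\'er. {\bf 53},
1209 (2020); M. Goldman, M. Huesmann and F. Otto, Commun. Pure Appl. Math.
{\bf 74}, 2483 (2021).

\bibitem{LP} R. Lyons and Y. Peres, {\em Probability on Trees and Networks}
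(Cambridge University Press, 2016), Chaps. 2, 4 and 10.

\bibitem{LL} G. F. Lawler and V. Limic, {\em Random Walk: A Modern Introduction}
(Cambridge University Press, 2010), Chap.~9.

\bibitem{Freedman} D. A. Freedman, {\em On tail probabilities for martingales},
Ann. Probab. {\bf 3}, 100 (1975).

\bibitem{df} R. Kenyon, Acta Math. {\bf 185}, 239 (2000); D. B. Wilson, Phys.
Rev. E {\bf 82}, 062102 (2010).

\end{thebibliography}

\end{document}
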